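# A TRICHOTOMY FOR METRIC OPTIMIZATION UNDER WEAK-STRONG ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the weak-strong oracle model, exact distances in an $n$-point metric are expensive, while free approximate distances are adversarially corrupted on a random set of pairs. We determine the strong-query complexity of every *min–max objective*. This class contains every function built from distances by nested minima and maxima over points and sets of points. Approximating such an objective within a constant factor takes $O(1)$, $\Theta(n)$ or $\Theta(n^2)$ strong queries. No other growth rate occurs, and the case can be decided from the formula for the objective.

When the points carry no labels, only the two extreme cases occur. They can be told apart by evaluating the objective on equally spaced points of a line. In the easy case, the weak oracle alone selects a coreset whose size does not depend on $n$.

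## 1 INTRODUCTION

Clustering, diversity selection and comparison of point sets all optimize functions of pairwise distances. When an accurate distance is costly, it is natural to rely mostly on a cheap estimate. Bateni et al. (2024) formalized this practice. We use the $\alpha$-WSO version of their model studied by Anonymous (2027), which has constants $\alpha\ge1$ and $p\in(0,\frac12)$ and two oracles for a metric $(\mathcal X,d)$:

- The **strong oracle** returns $d(x,y)$. Its calls are counted.
- The **weak oracle** is free. Each pair is corrupted independently with probability at most $p$. An uncorrupted pair receives a value in $[d(x,y)/\alpha,\alpha d(x,y)]$, and a corrupted pair receives an arbitrary value.

Existing algorithms for this model address particular problems, such as $k$-center (Bateni et al., 2024; Friggstad et al., 2026) and minimum spanning tree (Anand et al., 2026). Anonymous (2027) asked which objectives can be approximated with few strong queries. They showed that $O(\log^2n)$ queries suffice for diameter and 1-center, whereas closest pair needs $\Omega(n^2)$, and they named these behaviors Max-Rigidity and Min-Fluidity. Their meta-theorem is a sufficient condition for hardness. It has no converse, and it leaves room for many intermediate behaviors.

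> *Is every natural objective either rigid or fluid, and can one tell which from its definition?*

## 2 Our Contributions

We answer this question for all min–max objectives. Each point has a known color from a fixed finite set $\Gamma$, such as "client" or "facility". Let $G_r(\mathcal X)$ be the colored graph joining distinct points at distance at most $r$. A **min–max objective** is a function

$$F(\mathcal X)=\min\{r\ge0: G_r(\mathcal X)\in\mathcal P\},$$

where $\mathcal P$ is a property of colored graphs that is preserved by adding edges and is definable in monadic second-order logic (MSO).

Every expression built from distances by minima and maxima over points and sets of points has this form (Section B). Examples include diameter, closest pair, Hausdorff distance and the longest edge of a minimum spanning tree. For fixed $k$, so do $k$-center, $k$-supplier, dispersion and single-linkage spacing.

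**Theorem 2.1 (Informal trichotomy; Theorem 5.1).** *Constant-factor approximation of a min–max objective has strong-query complexity $O(1)$, $\Theta(n)$ or $\Theta(n^2)$. The case is decidable and does not depend on $\alpha$ or $p$.*

So there is exactly one regime between rigidity and fluidity. The theorem also improves algorithms automatically. A constant-factor algorithm with $o(n)$ strong queries implies one with $O(1)$. A constant-factor algorithm with $o(n^2)$ strong queries implies a deterministic one with $O(n)$ that never calls the weak oracle. In particular, a weak oracle cannot make a quadratic objective subquadratic.

**Theorem 2.2 (Informal line test; Corollary 5.2).** *Suppose there is only one color. If $F$ stays positive and bounded on the line metrics $\{1,\dots,N\}$ as $N\to\infty$, then it needs $\Theta(n^2)$ strong queries. Otherwise $O(1)$ suffice.*

The upper bound also improves the query counts known for individual problems. Anonymous (2027) use $O(\log^2n)$ strong queries for diameter and 1-center. Friggstad et al. (2026) use $O(k^2\log n\log\log n)$ for $k$-center, assuming polynomial aspect ratio. For fixed $k$, we estimate these values with $O(1)$ nonadaptive strong queries and no assumption on the aspect ratio.

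The proof has three parts.

1. We reduce an arbitrary metric, at the relevant scale, to one of finitely many *templates*.
2. We simplify a template by local moves. A move either preserves $\mathcal P$ or yields a hard family of metrics.
3. If all moves preserve $\mathcal P$, the objective is determined up to a constant factor by a bounded set of points. We find this set without strong queries.

The classification concerns objective values at constant success probability. Its approximation factors depend on $F$ and are much larger than those of the specialized algorithms above. Objectives that sum over all points, such as $k$-median, are outside its scope.

## 3 Rigidity

Fix $F$ and $\mathcal P$. A graph is *accepted* if it lies in $\mathcal P$ and *rejected* otherwise. Proofs for this section appear in Section C.

### 3.1 Templates

Definability is used only through the following lemma.

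**Lemma 3.1 (Twins and pumping).** *One can compute an integer $t\ge2$ such that the following hold in every colored graph.*

**(T)** *Let $A$ be a clique or independent set of at least $t$ vertices of one color, all with the same neighbors outside $A$. Adding another such vertex to $A$ does not change acceptance.*

**(P)** *Let $\Lambda_0,\dots,\Lambda_{t+1}$ be disjoint, possibly empty vertex sets. Suppose that, for $1\le i\le t$, each vertex of $\Lambda_i$ has closed neighborhood $\Lambda_{i-1}\cup\Lambda_i\cup\Lambda_{i+1}$. Then for some $1\le i<j\le t$, replacing the segment $\Lambda_{i+1},\dots,\Lambda_j$ by any positive number of consecutive copies does not change acceptance.*

A *bag graph* is a graph whose nodes hold disjoint, possibly empty sets of colored points, called bags. Its *expansion* joins two points when their bags are equal or adjacent. A bag graph is accepted if its expansion is. We use two facts repeatedly.

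- Merging two nodes only adds edges to the expansion, so it preserves acceptance.
- By (T), the number of points of one color in a bag can be *capped* at $t$ without changing acceptance. The same holds for the number of isolated points of one color.

For $\sigma\subseteq\Gamma$, a *$\sigma$-bag* has $t$ points of each color in $\sigma$ and no other points. Put $\kappa=2^{|\Gamma|}t|\Gamma|$.

**Definition 3.2 (Template).** A template $\tau$ consists of a set $S\subseteq\Gamma$, bags $A_1,\dots,A_m$ with $0\le m\le\kappa$, and sets $\sigma_1,\dots,\sigma_m\subseteq S$. Each $A_j$ has at most $t$ points of each color, and exactly $t$ of each color in $\sigma_j$. The template defines three bag graphs.

- $\mathrm{Spider}(\tau)$ has an $S$-bag called the *hub*. A *tail*, which is a path of $t$ $S$-bags, hangs from the hub. For each $j$, a *leg*, which is a path of $t$ $\sigma_j$-bags, connects the hub to $A_j$.
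- $\mathrm{Core}(\tau)$ consists of the bags $A_j$, pairwise nonadjacent, and $t$ isolated points of each color in $S$.
- $\mathrm{Bare}(\tau)$ is obtained from $\mathrm{Core}(\tau)$ by deleting from each $A_j$ its points with colors in $S$.

Informally, $S$ is the set of widely scattered colors, and the $A_j$ are the few clusters that contain all other colors.

**Definition 3.3 (The three classes).** The objective $F$ is

- **fluid** if some template has an accepted Spider and a rejected Core;
- **anchored** if it is not fluid and some template has an accepted Core and a rejected Bare;
- **rigid** otherwise.

### 3.2 A General Estimator

A set is *$r$-separated* if all its pairwise distances exceed $r$.

**Definition 3.4 (Net).** A set $Z\subseteq Y$ is a *$(\beta,\mu)$-net of $Y$ at scale $r$* if at least one of the following holds:

(a) $Z$ contains $\kappa$ points that are $r$-separated;

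(b) every point of $Y\setminus Z$ has at least $\mu$ points of $Z$ within distance $\beta r$.

Algorithm 1 builds a net from medians of weak responses, an idea due to Bateni et al. (2024). Their anchor sets are verified by strong queries. Here a constant-size sample gives rough estimates, and these select a linear-size anchor set that is close to a true ball. Medians against that set are then accurate for all points simultaneously.

We read the entire weak table $w$ before drawing any randomness, and set $w(x,x)=0$. The constants $n_0,\ell,s,J$ are fixed in Section C.2.

**Algorithm 1** $\mathrm{Select}(U,h)$, started as $\mathrm{Select}(Y,\kappa)$ with $Z=\emptyset$

1. If $|U|\le n_0$, add $U$ to $Z$ and return. Otherwise perform $\ell$ independent rounds of steps 2–4.
2. Draw $y_1,\dots,y_s$ independently and uniformly from $U$, and add them to $Z$.
3. Sort $U$ in increasing order of $g_0(x)=\operatorname{median}_i w(x,y_i)$.
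4. For each $j=1,\dots,J$, let $P$ be the first $\lceil j|U|/J\rceil$ points. Set $g(x)=\operatorname{median}_{y\in P}w(x,y)$ and $V=\emptyset$. Repeat the following $\kappa$ times, stopping early if $V=U$:
   - pick $x\in U\setminus V$ maximizing $g$, and add $x$ to $Z$;
   - set $V=\{u\in U:g(u)\ge g(x)/(6\alpha^2)\}$;
   - if $h>1$, call $\mathrm{Select}(V,h-1)$.

**Theorem 3.5 (Nets from the weak oracle).** *There is a constant $\beta=\beta(\kappa,\alpha,p)$ with the following property. For every fixed $\eta\in(0,1)$, Algorithm 1 returns $O(1)$ points in time $O(n^2)$ without strong queries. For each fixed $r>0$, its output is a $(\beta,t)$-net of $Y$ at scale $r$ with probability at least $1-\eta$.*

The estimator takes a net of each color class and evaluates $F$ on their union. For an anchored objective, it first adds the nearest neighbors of the net points.

**Theorem 3.6 (Upper bounds).**

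*(i) If $F$ is not fluid, a deterministic algorithm approximates it within a constant factor using at most $\kappa|\Gamma|n$ strong queries and no weak queries.*

*(ii) If $F$ is rigid, there is a constant $c$ such that, for every fixed $\eta>0$, an algorithm with $O(1)$ nonadaptive strong queries approximates it within factor $c$ with probability at least $1-\eta$.*

## 4 Lower Bounding Framework

### 4.1 Hidden Blocks

The next lemma adapts the likelihood-ratio argument of Anonymous (2027, Theorem 4.4). Their perturbations conceal one pair by corruption, whereas ours must conceal a bounded block of pairs.

**Lemma 4.1 (Hidden blocks).** *Let $d_0,\dots,d_K$ be metrics on one colored set. Suppose the blocks $W_j=\{e:d_j(e)\ne d_0(e)\}$, $1\le j\le K$, are disjoint and have size at most $b$. Let the weak oracle answer $d_j(e)$ with probability $p$, independently for each $j$ and each $e\in W_j$, and answer truthfully in all other cases. If an algorithm makes at most $q$ strong queries in $\bigcup_jW_j$ and outputs "low" or "high", then*

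$$\frac1K\sum_{j=1}^K\Pr_{d_j}[\text{low}]-\Pr_{d_0}[\text{low}]\le\frac1{\sqrt{p^bK}}+\frac q{p^bK}.$$

### 4.2 From Templates to Hard Families

A Spider can be turned into its Core by three kinds of moves: adding an isolated point, deleting a leg, and deleting the hub with its tail. Any move that destroys acceptance can be hidden at quadratic cost. The three constructions generalize hard instances for Hausdorff distance, connectivity and closest pair, respectively. Passing from Core to Bare corresponds in the same way to nearest-neighbor search.

**Theorem 4.2 (Lower bounds).** *Fix any $c\ge1$. Approximating $F$ within factor $c$ with probability $\frac23$ requires $\Omega(n^2)$ strong queries if $F$ is fluid, and $\Omega(n)$ if $F$ is anchored. Both bounds hold already for $\alpha=1$.*

The proofs appear in Section D.

## 5 Classification

### 5.1 The Trichotomy

Let $Q_c(n)$ be the number of strong queries needed to approximate $F$ within factor $c$, with probability $\frac23$, on inputs with at most $n$ points.

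**Theorem 5.1 (Trichotomy).** *For every min–max objective $F$, every $\alpha\ge1$ and every $p\in(0,\frac12)$, there is a $c_0$ such that, for each fixed $c\ge c_0$,*

$$Q_c(n)=\begin{cases}O(1)&\text{if $F$ is rigid},\\ \Theta(n)&\text{if $F$ is anchored},\\ \Theta(n^2)&\text{if $F$ is fluid}.\end{cases}$$

*The class of $F$ is computable from an MSO sentence defining $\mathcal P$.*

*Proof.* Combine Theorems 3.6 and 4.2 with the trivial upper bound $\binom n2$. To compute the class, compute $t$ and evaluate the sentence on the three graphs of each of the finitely many templates. ∎

Let $\mathbb L_N$ denote $\{1,\dots,N\}$ with the metric $|x-y|$.

**Corollary 5.2 (Line test).** *If $|\Gamma|=1$, exactly one of the following holds.*

1. *$F$ vanishes on all sufficiently large inputs, and it is rigid.*
2. *$F(\mathbb L_N)=\Theta(1)$, and $F$ is fluid.*
3. *$F(\mathbb L_N)=\Omega(N)$, and $F$ is rigid.*

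Bateni et al. (2024) also consider *point queries*, which reveal all distances among the queried points.

**Corollary 5.3 (Point queries).** *Constant-factor approximation takes $O(1)$ strong point queries for a rigid objective and $\Theta(n)$ for every other min–max objective.*

### 5.2 Applications

Table 1 lists examples. Section E verifies the table and proves both corollaries.

**Table 1:** Strong queries for constant-factor approximation, with $k$ fixed.

| Objective | Class | Queries |
|---|---|---|
| Diameter; bipartite maximum | rigid | $O(1)$ |
| $k$-center, with any fixed number of outliers | rigid | $O(1)$ |
| Max–min dispersion of $k\ge2$ points | rigid | $O(1)$ |
| Minimum-diameter $k$-clustering | rigid | $O(1)$ |
| $k$-supplier | anchored | $\Theta(n)$ |
| Closest pair; largest nearest-neighbor distance | fluid | $\Theta(n^2)$ |
| Longest edge of a minimum spanning tree | fluid | $\Theta(n^2)$ |
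| Single-linkage spacing with $k\ge2$ clusters | fluid | $\Theta(n^2)$ |
| Hausdorff distance | fluid | $\Theta(n^2)$ |

The definability hypothesis cannot simply be dropped. For $0<\theta<1$, consider the monotone property "more than $n^\theta$ vertices are red, or two red vertices are adjacent". It encodes closest pair on $n^\theta$ points, so its complexity is $\Theta(n^{2\theta})$.

## AI USE STATEMENT

The results and text of this paper were produced by Claude. The proofs have not been independently checked.

## A Related Work

The closest work is Anonymous (2027), which supplies the question, the terms rigidity and fluidity, and the calculation behind Lemma 4.1. Pradhan et al. (2026) and Friggstad et al. (2026) improve the clustering algorithms of Bateni et al. (2024). Unlike our estimator, those algorithms return clusterings and allow $k$ to grow. Anand et al. (2026) approximate spanning trees from corrupted distances alone. Indyk (1999) gives query upper and lower bounds for individual metric problems without a weak oracle.

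The threshold-graph view of bottleneck problems follows Hochbaum and Shmoys (1986). Pumping underlies query trichotomies for regular languages (Aaronson et al., 2019; Bathie et al., 2025). Bringmann et al. (2022) classify the fine-grained approximability of a logically defined class of optimization problems. These classifications concern other inputs and cost measures, and we do not use their results.

## B Mathematical Setting and Definitions

**Objectives.** MSO sentences quantify over vertices and sets of vertices, and use adjacency, equality, membership and colors. Consider an expression built from terms $d(x,y)$ by minima and maxima. Its variables may range over points or sets, subject to conditions on colors, equality and membership. The statement "the value is at most $r$" becomes an MSO sentence about $G_r$: minima become existential quantifiers or disjunctions, and maxima become universal quantifiers or conjunctions. Adjacency occurs only positively, so the property is preserved by adding edges.

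We set $\min\emptyset=\infty$ and $\max\emptyset=0$. An estimate $\hat F$ is within factor $c$ if $F/c\le\hat F\le cF$. We have $F=0$ exactly when the edgeless graph is accepted, and $F=\infty$ exactly when the complete graph is rejected. Both cases can be recognized without queries, so the upper-bound proofs assume $0<F<\infty$.

**Oracles.** Weak responses are nonnegative and persistent. The adversary knows the metric, the corrupted pairs and the algorithm's past actions. Query bounds are worst-case. Probabilities are over the corrupted set and the algorithm's coins.

**Notation.** We write $B_Y(z,r)=\{y\in Y:d(y,z)\le r\}$, and $Y_a$ for the points of $Y$ with color $a$. If a strict majority of a list lies in an interval, then so does its median.

## C Additional Details for Rigidity

### C.1 Proof of Lemma 3.1

Let the sentence have quantifier rank $h$. The *type* of a graph with unary labels is the set of MSO sentences of rank at most $h$ that it satisfies. We use three standard facts (Libkin, 2004, Chapter 7; Makowsky, 2004).

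- For a fixed finite set of labels, the number of types has a computable finite bound.
- The type of a disjoint union is determined by the types of its parts. The type after a quantifier-free redefinition of edges and labels is determined by the type before it.
- All structureless sets with at least $2^h$ elements have the same type.

Choose $t\ge2^h$ larger than the number of types of colored graphs with two additional labels, counting the empty graph.

For (T), the graph is obtained from the disjoint union of the set $A$ and the remaining graph, with $A$ and its neighbors labeled, by a quantifier-free redefinition. The type of $A$ is the same for all sizes $|A|\ge t$.

For (P), let $H_i$ be the graph on $\Lambda_1\cup\dots\cup\Lambda_i$ with its first and last layers labeled. Some $H_i$ and $H_j$ with $1\le i<j\le t$ have the same type. Appending a fixed segment is a disjoint union followed by a quantifier-free redefinition, so it acts on types. Appending $\Lambda_{i+1},\dots,\Lambda_j$ takes $H_i$ to $H_j$, and therefore fixes their common type. Further copies leave this type unchanged. Attaching the rest of the graph is another operation that acts on types. ∎

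### C.2 Proof of Theorem 3.5

Set

$$\gamma=\tfrac12\left(\tfrac12-p\right),\quad \varepsilon=\kappa^{-2},\quad J=\lceil7/(\gamma\varepsilon)\rceil,\quad M=18\alpha^4,\quad\beta=2M^{J+2\kappa}.$$

Choose $s\ge\kappa$ with $e^{-2\gamma^2s}\le1/(2J)$, and set $\ell=\lceil4\varepsilon^{-s}\ln(2\kappa/\eta)\rceil$. Choose $n_0\ge\max\{J,4s^2/\varepsilon\}$ so that $2ue^{-2\gamma^2\varepsilon u}\le\eta/(2\kappa)$ for all $u>n_0$.

The recursion has bounded depth and branching. Each call adds $O(1)$ points and does $O(n^2)$ work. It remains to prove the net property for a fixed $r$.

**Step 1: a chain that does not depend on the oracle.** We define sets $U_1=Y\supseteq U_2\supseteq\cdots$ from $d$ and $r$ alone. Given $U=U_i$ with $i\le\kappa$, proceed as follows.

- If $|U|\le n_0$, call $U$ *small* and stop.
- Otherwise, if $|B_U(z,r)|<\varepsilon|U|$ for all $z\in U$, call $U$ *diffuse* and stop.
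- Otherwise call $U$ *heavy*. Fix $z\in U$ with $|B_U(z,r)|\ge\varepsilon|U|$, and write $B(\rho)=B_U(z,\rho)$.

In the heavy case, the usual ball-growing argument over $J$ disjoint annuli gives $R\in\{r,Mr,\dots,M^{J-1}r\}$ with

$$|B(MR)\setminus B(R)|\le|U|/J.\tag{1}$$

Now consider the annuli $B(M^{j+1}R)\setminus B(M^jR)$ for $1\le j\le2\kappa$. If all are nonempty, call $U$ *graded* and stop. Otherwise let $R'$ be the inner radius of an empty one, and put $T_i=B(R')$ and $U_{i+1}=U\setminus T_i$. The set $T_i$ has diameter at most $\beta r$, and its distance from $U_{i+1}$ exceeds $(M-1)R'>r$.

**Step 2: the corruption event.** Let $\mathcal E$ be the following event. For each heavy $U_i$, each $x\in U_i$ and each $B\in\{B(r),B(R)\}$, at most $(\frac12-\gamma)|B|$ of the pairs between $x$ and $B$ are corrupted.

These sets do not depend on the oracle, and $|B|\ge\varepsilon|U_i|$. Hoeffding's inequality and the choice of $n_0$ give $\Pr[\mathcal E]\ge1-\eta/2$. Fix a corrupted set satisfying $\mathcal E$ and any legal table $w$. The algorithm's coins are independent of both.

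**Step 3: successful rounds.** Consider a call on $U=U_i$. If $U$ is diffuse, a round *succeeds* when $y_1,\dots,y_\kappa$ are $r$-separated. This has probability at least $1-\binom\kappa2\varepsilon\ge\frac12$, and it gives (a).

If $U$ is heavy, call $x$ *bad* when at least half of the pairs $\{x,y_1\},\dots,\{x,y_s\}$ are corrupted. The round succeeds when the samples are distinct points of $B(r)$ and at most $|U|/J$ points are bad.

All samples lie in $B(r)$ with probability at least $\varepsilon^s$. Conditioned on this, each $x$ is bad with probability at most $e^{-2\gamma^2s}\le1/(2J)$. By Markov's inequality, too many points are bad with probability at most $\frac12$. Two samples coincide with probability at most $s^2/(\varepsilon|U|)\le\frac14$.

In both cases a round succeeds with probability at least $\varepsilon^s/4$. Hence some round of the call succeeds with probability at least $1-\eta/(2\kappa)$.

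**Step 4: accurate estimates.** Consider a successful round on a heavy $U$. Every point that is not bad satisfies

$$(d(x,z)-r)/\alpha\le g_0(x)\le\alpha(d(x,z)+r).$$

The prefix $P^*=\{x:g_0(x)\le2\alpha R\}$ therefore contains all such points in $B(R)$, and none outside $B(MR)$. By (1), $|P^*\triangle B(R)|\le2|U|/J$. Some prefix $P$ tried by the algorithm differs from $P^*$ in at most $|U|/J+1$ points, so $|P\triangle B(R)|\le4|U|/J$.

For any $x\in U$, the number of $y\in P\cap B(R)$ for which $w(x,y)$ is uncorrupted is at least

$$\left(\tfrac12+\gamma\right)|B(R)|-\frac{4|U|}J>\frac{|B(R)|}2+\frac{2|U|}J\ge\frac{|P|}2.$$

Here we used $\gamma|B(R)|\ge7|U|/J$. Thus, for this $P$ and for *every* $x\in U$,

$$(d(x,z)-R)/\alpha\le g(x)\le\alpha(d(x,z)+R).\tag{2}$$

In particular,

$$\frac{d(x,z)}{2\alpha}\le g(x)\le\frac{3\alpha\, d(x,z)}2\qquad\text{whenever }d(x,z)\ge2R.\tag{3}$$

**Step 5: the picks.** Continue with this $P$. Call $x$ *high* if $g(x)>3\alpha R$. By (2), a high point has $d(x,z)>2R$. By (3), every point outside $B(MR)$ is high.

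If $x'$ is a high pick made after $x$, then $g(x')<g(x)/(6\alpha^2)$. By (3), $d(x',z)<d(x,z)/2$, so $d(x,x')>R\ge r$. Therefore $\kappa$ high picks give (a).

Suppose there are fewer than $\kappa$ high picks. Then every high point $u$ enters $V$ at some high pick $x$, with $g(x)/(6\alpha^2)\le g(u)\le g(x)$. By (3),

$$d(u,z)\in\left[g(x)/(9\alpha^3),\ 2\alpha g(x)\right].$$

This interval has ratio $M$, so it meets at most two of the $2\kappa$ annuli. At most $2(\kappa-1)$ annuli are therefore nonempty. So $U$ is not graded, and $T_i$ and $U_{i+1}$ are defined.

Points of $U_{i+1}$ have $g>9\alpha^3R'$, while points of $T_i$ have $g\le\frac32\alpha R'$. The ratio of these bounds is $6\alpha^2$. Hence the picks lie in $U_{i+1}$, and $V\subseteq U_{i+1}$, until $V=U_{i+1}$. These picks are high, so this equality is reached in fewer than $\kappa$ steps. If $i<\kappa$ and $U_{i+1}\ne\emptyset$, the algorithm therefore calls $\mathrm{Select}(U_{i+1},\kappa-i)$. The round has also added $s\ge t$ distinct points of $T_i$ to $Z$.

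**Step 6: conclusion.** Follow the calls along the chain. Each uses fresh coins, so the probability of meeting a call on a diffuse or heavy set with no successful round is at most $\eta/2$. Outside this event, one of three things happens.

- Step 3 or Step 5 gives (a).
- All of $T_1,\dots,T_\kappa$ are defined and meet $Z$. This gives (a).
- The chain ends at a small set $U_i\subseteq Z$. Every other point lies in some $T_j$, which has diameter at most $\beta r$ and contains $t$ points of $Z$. This gives (b). ∎

### C.3 From Metrics to Templates

Let $D=1+t(t|\Gamma|+1)$. A *frame for $Y$ at scale $R$* consists of a set $S\subseteq\Gamma$, *centers* $z_1,\dots,z_m\in Y$ with $m\le\kappa$, and $t$ *markers* in $Y_a$ for each $a\in S$. It must satisfy two conditions.

- **(F1)** The centers and markers together are $3DR$-separated.
- **(F2)** Every point of $Y$ whose color is outside $S$ is within distance $R$ of a center.

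**Lemma C.1 (Reduction to a spider).** *Suppose $Y$ has such a frame and $G_R(Y)$ is accepted. Then some template with color set $S$ has an accepted Spider, and its bags $A_1,\dots,A_m$ are obtained by capping balls $B_Y(z_j,\rho_j)$ with $R\le\rho_j\le DR$.*

*Proof.* Rescale so that $R=1$. We first distribute $Y$ over a bag graph.

For each center $z_j$, form the path of bags

$$B_Y(z_j,1),\quad B_Y(z_j,2)\setminus B_Y(z_j,1),\quad\dots,\quad B_Y(z_j,D)\setminus B_Y(z_j,D-1).$$

For each $a\in S$, with markers $y_1,\dots,y_t$, define

$$h_a(x)=\max\left\{0,\ \max_i\big(i-\lceil d(x,y_i)\rceil\big)\right\}$$

and form the path of bags $h_a^{-1}(1),\dots,h_a^{-1}(t)$. Since $h_a(y_i)=i$, every bag on this path contains color $a$.

Put all remaining points in a hub. Join the hub to the last bag of each center path and to the first bag of each color path.

By (F1), different paths are disjoint and no edge of $G_1$ joins them. Along an edge of $G_1$, both $\lceil d(\cdot,z_j)\rceil$ and $h_a$ change by at most one. The expansion therefore contains $G_1$ and is accepted. By (F2), colors outside $S$ occur only in the bags $B_Y(z_j,1)$. We now modify the paths one at a time, preserving acceptance.

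*Center paths.* Divide the bags after the first into $t|\Gamma|+1$ windows of $t$ consecutive bags. The capped color counts of $B_Y(z_j,i)$ are nondecreasing in $i$, and their sum is at most $t|\Gamma|$. They are therefore constant across some window, say from radius $\rho_j$ to radius $\rho_j+t$. Every color in this window already occurs at least $t$ times in $B_Y(z_j,\rho_j)$.

Apply (P) to the window, and let $\sigma_j\subseteq S$ be the set of colors in the resulting segment. Replace the segment by $t^2$ copies, and merge each group of $t$ consecutive copies into one bag. After capping, this gives a path of $t$ $\sigma_j$-bags. Merge the bags before this path into one bag $A_j$, and the bags after it into the hub. Then $A_j$ has the capped counts of $B_Y(z_j,\rho_j)$, and these equal $t$ on $\sigma_j$.

*Color paths.* Apply (P) to the path for color $a$, with the hub as $\Lambda_0$ and $\Lambda_{t+1}=\emptyset$. Replace the segment by $t(t+1)$ copies, and merge them into $t+1$ groups of $t$ copies. Merge the first group and all earlier bags into the hub. Merge all bags after the last group into that group. The path now has $t$ bags. Each of them, and the hub, has at least $t$ points of color $a$.

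Finally, merge the color paths position by position into one tail, and cap all bags. If $S=\emptyset$, use a tail of empty bags. The result is the required Spider. ∎

**Lemma C.2 (Nets contain frames).** *Let $\beta,\mu\ge1$, $I=\kappa|\Gamma|$ and $\lambda=6D(\beta+1)(3D+1)^\kappa$. Let $Z\subseteq\mathcal X$, $r>0$ and $r_i=\lambda^ir$. Suppose each $Z_a$ is a $(\beta,\mu)$-net of $\mathcal X_a$ at all the scales $r_0,\dots,r_I$.*

*Then $\mathcal X$ has a frame at some scale $R\in[r,\lambda^{I+1}r]$ whose centers and markers lie in $Z$. Moreover, for each $a\notin S$, every point of $\mathcal X_a\setminus Z$ has $\mu$ points of $Z_a$ within distance $R$.*

*Proof.* Let $\nu_a(i)$ be the largest size of an $r_i$-separated subset of $Z_a$, truncated at $\kappa$. These integers are nonincreasing in $i$, and their sum over $a$ is at most $I$. So for some $i\le I$ we have $\nu_a(i)=\nu_a(i+1)=:\nu_a$ for all $a$.

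Start with $S=\Gamma$ and $N=t|\Gamma|$. While some $a\in S$ has $\nu_a<N$, remove $a$ from $S$ and add $\nu_a$ to $N$. Each removal at most doubles $N$, so $N\le\kappa$ throughout. A removed color has $\nu_a<\kappa$, so it satisfies (b) at scale $r_i$.

For each removed color $a$, take a largest $r_i$-separated subset of $Z_a$, and let $C$ be the union of these subsets. Then $|C|=N-t|\Gamma|$, and (F2) holds with centers $C$ and $R=(\beta+1)r_i$.

While two centers are within distance $3DR$, delete one and multiply $R$ by $3D+1$. This preserves (F2) and happens at most $\kappa$ times. At the end, $6DR\le r_{i+1}$.

For each $a\in S$, the set $Z_a$ has an $r_{i+1}$-separated subset of size $N\ge|C|+t|\Gamma|$. Any center or previously chosen marker is within distance $3DR$ of at most one point of this subset. The markers can therefore be chosen greedily so that (F1) holds. The final claim follows from (b), since $R\ge\beta r_i$. ∎

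### C.4 Proof of Theorem 3.6

In each part, let $c_1=2D\lambda^{I+1}$, with $\lambda$ as in Lemma C.2 for the relevant $\beta$. A frame for $\mathcal X$ whose centers and markers lie in $Z$ is also a frame for every set between $Z$ and $\mathcal X$.

**Part (i).** Let $Z_a$ be the first $\kappa$ points in a farthest-first traversal of $\mathcal X_a$ (Gonzalez, 1985), or all of $\mathcal X_a$ if it has fewer points. Insertion distances in this traversal are nonincreasing, so $Z_a$ is a $(1,1)$-net at every scale. Let $Z=\bigcup_aZ_a$.

Form $Z^+$ by adding, for each $z\in Z$ and each color, the $t$ nearest points of that color (all of them if there are fewer). The construction needs only the distances from points of $Z$. We then query the $O(1)$ remaining pairs within $Z^+$ and return $F(Z^+)$. To keep the stated count exact, note that these last queries can be avoided as explained at the end of this part. Every ball centered in $Z$ has the same capped counts in $Z^+$ as in $\mathcal X$.

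Let $\{Y,Y'\}=\{\mathcal X,Z^+\}$, and suppose $G_r(Y)$ is accepted for some $r>0$. Take the frame from Lemma C.2. Since $R\ge r$, Lemma C.1 gives a template with an accepted Spider. As $F$ is not fluid, its Core is accepted.

The balls $B_{Y'}(z_j,\rho_j)$ are disjoint cliques of $G_{2DR}(Y')$ with the capped counts of the $A_j$. All other points of $Y'$ have colors in $S$, and they include the markers. Thus $G_{2DR}(Y')$ has a spanning subgraph that equals the Core after capping. We conclude that

$$G_r(Y)\text{ accepted}\ \Longrightarrow\ G_{c_1r}(Y')\text{ accepted}.\tag{4}$$

So $F(Z^+)$ is within factor $c_1$ of $F(\mathcal X)$.

Finally, to avoid the extra queries, give $Z^+$ the shortest-path metric of the pairs already queried, namely those with an endpoint in $Z$. This metric agrees with $d$ on all such pairs. The frame conditions and the balls $B(z_j,\rho_j)$ involve only these pairs, and each ball still has diameter at most $2DR$. The proof of (4) therefore applies unchanged, and at most $\kappa|\Gamma|n$ queries are used.

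**Part (ii).** Read the weak table, and run Algorithm 1 on each color class with error parameter $\eta/(2(I+1)|\Gamma|)$. Let $Z$ be the union of the outputs. Query all pairs in $Z$ and return $F(Z)$.

With probability at least $1-\eta$, the hypothesis of Lemma C.2 holds with $\mu=t$ for both $r=F(\mathcal X)$ and $r=F(\mathcal X)/(2c_1)$. These two scales do not depend on the oracle or the coins. Fix either one, together with its frame.

For $a\notin S$, the ball of radius $R$ around $z_j$ has the same capped count of color $a$ in $Z$ as in $\mathcal X$. Indeed, suppose some point of color $a$ in this ball is missing from $Z$. Then $t$ points of $Z_a$ lie within $R$ of it, and hence within $2R$ of $z_j$. By (F1) and (F2), they lie within $R$ of $z_j$.

Let $\{Y,Y'\}=\{\mathcal X,Z\}$, and suppose $G_r(Y)$ is accepted. Lemma C.1 and rigidity give a template whose Spider, Core and Bare are all accepted. By (F1) and (F2), bag $j$ of Bare has the capped counts of those points of $B_Y(z_j,R)$ whose colors are outside $S$.

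The corresponding sets in $Y'$ have the same capped counts and are cliques of $G_{2R}(Y')$. All other points of $Y'$ have colors in $S$, and they include the markers. So $G_{2R}(Y')$ is accepted, and (4) holds.

The first scale gives $F(Z)\le c_1F(\mathcal X)$. At the second scale $G_r(Z)$ must be rejected, since otherwise (4) would give $F(\mathcal X)\le F(\mathcal X)/2$. Hence $F(Z)>F(\mathcal X)/(2c_1)$. ∎

## D Additional Details for Lower Bounds

### D.1 Proof of Lemma 4.1

Let $\mathbb E_0$ denote expectation over the coins and the weak table under $d_0$. Let $E_j$ be the event that the table agrees with $d_j$ on all of $W_j$, and put $\xi_j=p^{-|W_j|}\mathbf 1_{E_j}$. Then $\xi_j$ is the likelihood ratio of the table under $d_j$ to the table under $d_0$.

Under $d_0$, the $\xi_j$ are independent, have mean one, and are at most $p^{-b}$. Their average $\bar\xi$ therefore satisfies $\mathbb E_0|\bar\xi-1|\le(p^bK)^{-1/2}$.

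Fix the table and the coins, and consider the run whose strong queries are answered by $d_0$. Let $f$ indicate that this run outputs "low", and let $I_j$ indicate that it makes a strong query in $W_j$. The run under $d_j$ is identical unless $I_j=1$. Also $\sum_jI_j\le q$. Hence

$$\frac1K\sum_j\Pr_{d_j}[\text{low}]\le\mathbb E_0[\bar\xi f]+\frac1K\,\mathbb E_0\sum_j\xi_jI_j\le\mathbb E_0f+\frac1{\sqrt{p^bK}}+\frac q{p^bK}.\qquad∎$$

### D.2 Metrics from Bag Graphs

Fix an integer $L>c^2$. For a bag graph $H$ and distinct points $x,y$, define

$$d_H(x,y)=\min\{L,\max\{1,\operatorname{dist}_H(x,y)\}\},$$

where $\operatorname{dist}_H$ is the graph distance between their bags. This is a metric. Its graph $G_1$ is the expansion of $H$, so $F(d_H)\le1$ whenever $H$ is accepted.

A $c$-approximation distinguishes $F\le1$ from $F\ge L$, by saying "low" when its estimate is at most $c$. Lemma 4.1 therefore has the following consequence.

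> **(H)** If $F(d_0)\ge L$, $F(d_j)\le1$ for $1\le j\le K$, and the blocks are disjoint and of bounded size, then $\Omega(K)$ strong queries inside the blocks are needed.

A *partial spider* is a Spider with some legs deleted and some isolated points added. Deleting leg $j$ leaves $A_j$ as an isolated node.

**Lemma D.1 (Stretching).** *Let $\Sigma$ be a partial spider.*

*(i) If $\Sigma$ is accepted, it remains accepted when its tail and its remaining legs are given any positive lengths.*

*(ii) Suppose $\Sigma$ is rejected. Form $H$ by giving its tail and its remaining legs lengths at least $(t+1)L$. Then $F(d_H)\ge L$. This remains true if we also add points with colors in $S$ to tail bags, or hang paths of $\sigma_j$-bags from the hub and from an isolated $A_j$.*

*Proof.* For (i), use (P) to make each path as long as needed. Then shorten it to the desired length by merging adjacent bags and capping.

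For (ii), on each leg and on the tail, merge the first $L$ bags into the hub and the next $tL$ bags into $t$ groups of $L$. Merge the remainder of leg $j$ into $A_j$, and the remainder of the tail into its last group. Merge each hanging path into the node from which it hangs.

After capping, the result is $\Sigma$, so it is rejected. Nodes at distance less than $L$ in $H$ have become equal or adjacent. For every $r<L$, the graph $G_r$ of $d_H$ is thus a spanning subgraph of a rejected graph, and is rejected. ∎

### D.3 Proof of Theorem 4.2

Every construction below has $O(N)$ points, so we may take $N=\Theta(n)$.

**Fluid objectives.** Take a template with an accepted Spider and a rejected Core. Transform the Spider into the Core in three stages:

1. add the $t|S|$ isolated points, one at a time;
2. delete the legs, one at a time;
3. delete the hub and tail together.

Some step takes an accepted graph $\Sigma$ to a rejected graph $\Sigma'$.

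*Case 1: the step adds an isolated point of color $a\in S$.* Stretch $\Sigma$ so that all legs have length $(t+1)L$ and the tail has length $(4N+t+2)L$. Call the tail bags at positions $2L,4L,\dots,4NL$ *sites*. Introduce points $u_1,\dots,u_N$ of color $a$.

For a partial injection $f$ from $[N]$ to the $2N$ sites, place $u_i$ in the bag $f(i)$, or leave it isolated if $f(i)$ is undefined. Let $d_f$ be the resulting metric. By Lemma D.1 and (T), $F(d_f)\le1$ when $f$ is total, and $F(d_f)\ge L$ when exactly one value of $f$ is undefined.

Let $W_{ij}$ consist of the pairs between $u_i$ and the original points in bags at distance less than $L$ from site $j$. These sets are disjoint and have size at most $b=2Lt|\Gamma|$. Distances among the $u_i$ always equal $L$. Hence placing $u_i$ at a free site $j$ changes exactly the pairs of $W_{ij}$.

Use the following weak oracle. Independently with probability $p$, each pair in $W_{ij}$ receives the value it would have if $u_i$ were at site $j$. All other responses are truthful.

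Suppose an algorithm succeeds with $q$ strong queries. Choose a total injection $f$ and an index $i$ uniformly and independently. Modify the algorithm so that it stops and says "high" rather than exceed $6q/N$ strong queries in $\bigcup_jW_{ij}$.

Under $d_f$, the original run is independent of $i$, so its expected number of such queries is at most $q/N$. By Markov's inequality, the modified algorithm says "low" with probability at least $\frac23-\frac16=\frac12$. When $f(i)$ is erased, it says "low" with probability at most $\frac13$.

Now condition on $i$ and on all values of $f$ except $f(i)$. Then $f(i)$ is uniform over $N+1$ free sites. Weak responses outside the corresponding $N+1$ blocks are independent of those inside. Their distribution is the same wherever $u_i$ is placed, and also when it is isolated, so they can be treated as the algorithm's coins. Applying Lemma 4.1 and averaging over the conditioning gives

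$$\frac16\le\frac1{\sqrt{p^bN}}+\frac{6q}{p^bN^2}.$$

Thus $q=\Omega(N^2)$.

*Case 2: the step deletes leg $j$.* Stretch the tail and legs of $\Sigma'$ to length $(t+1)L$. Hang one path of $2L(N+1)$ $\sigma_j$-bags from the hub, and another from $A_j$. Call this graph $H_0$. By Lemma D.1(ii), $F(d_{H_0})\ge L$.

On each new path, call the bags at positions $2L,4L,\dots,2NL$ sites. For a site $u$ on the first path and a site $v$ on the second, let $H_{uv}$ be $H_0$ with the edge $uv$ added.

We claim that $H_{uv}$ is accepted. The two new paths and the edge $uv$ form a connected graph. This graph has a walk that starts at the neighbor of the hub, visits every node, and ends at the neighbor of $A_j$. By Lemma D.1(i), $\Sigma$ remains accepted when leg $j$ has one bag for each position of this walk and its other paths have their lengths in $H_0$. Merge the bags whose positions visit the same node, and cap. The result is a spanning subgraph of $H_{uv}$, which proves the claim.

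A pair whose distance changes when $uv$ is added has one point at distance less than $L$ from $u$ in $H_0$, and the other at distance less than $L$ from $v$. The $N^2$ blocks are therefore disjoint and have size at most $(2Lt|\Gamma|)^2$. Now (H) gives $\Omega(N^2)$.

*Case 3: the step deletes the hub and tail.* Here $S\ne\emptyset$, since the step changes the expansion. Merging the tail into the hub shows that the Core together with one isolated $S$-bag is accepted. Let this bag have $h=t|S|$ points, with colors $a_1,\dots,a_h$.

By Bertrand's postulate, we may take $N>h$ to be prime. Form $H_0$ by adding to the Core isolated points $(i,x)$ of color $a_i$, for $i\in[h]$ and $x\in\mathbb F_N$. By (T), $H_0$ is rejected. All its distances are $1$ or $L$, so $F(d_{H_0})\ge L$.

For $u,v\in\mathbb F_N$, form $H_{uv}$ by merging the points $(i,u+iv)$, $i\in[h]$, into one bag. This graph is accepted by (T). Two distinct lines share at most one point, so the $N^2$ blocks are disjoint. Each has size $\binom h2$, and (H) gives $\Omega(N^2)$.

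**Anchored objectives.** Take a template with an accepted Core and a rejected Bare. Delete the points with colors in $S$ from the bags $A_j$, one at a time. Some deletion, say of a point of color $a$ from $A_j$, takes an accepted graph to a rejected one.

Add $N$ isolated points of color $a$ to the rejected graph, obtaining $H_0$. By (T), it is still rejected. All its distances are $1$ or $L$, so $F(d_{H_0})\ge L$. Moving any one of the new points into $A_j$ gives an accepted graph. This move changes only the pairs between that point and $A_j$. The $N$ blocks are therefore disjoint and have size at most $t|\Gamma|$, and (H) gives $\Omega(N)$.

All uncorrupted responses in these constructions are exact, so the oracles are legal for every $\alpha\ge1$. ∎

## E Additional Details for the Classification

**Proof of Corollary 5.2.** When $S=\emptyset$, the three graphs of a template have the same expansion. So only templates with $S=\Gamma$ matter.

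Suppose the edgeless graph on $t$ vertices is accepted. Then every graph on at least $t$ vertices is accepted, which gives the first case. Otherwise $F(\mathbb L_N)\ge1$ for all $N\ge t$. Let $\Pi$ be the path of $t+1$ bags of size $t$. It is the Spider of the template with $S=\Gamma$ and $m=0$, whose Core is edgeless.

If $\Pi$ is accepted, then $F$ is fluid. For $N\ge2t$, cut $\mathbb L_N$ into at least two intervals with sizes between $t$ and $2t$. This path of bags is accepted by Lemma D.1(i) and (T), and its expansion is contained in $G_{4t}$. Thus $F(\mathbb L_N)\le4t$.

If $\Pi$ is rejected, then every Spider with $S=\Gamma$ is rejected, because merging its legs and its bags $A_j$ into the hub gives $\Pi$ after capping. Every Core with $S=\Gamma$ is also rejected, because adding isolated points by (T) and then adding edges gives $\Pi$ after capping. So $F$ is rigid. For $N\ge t(t+1)$, cut $\mathbb L_N$ into $t+1$ intervals of size at least $r=\lfloor N/(t+1)\rfloor$. The graph $G_r$ is contained in the expansion of this rejected path, so $F(\mathbb L_N)>r$. ∎

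**Proof of Corollary 5.3.** For a rigid objective, query the $O(1)$ points of $Z$. For any objective, $n$ point queries suffice.

For a fluid objective, $q$ point queries can be simulated by $\binom q2$ pair queries, so $q=\Omega(n)$. In the hard family for an anchored objective, every pair in a block has an endpoint in one fixed bag of size at most $t|\Gamma|$. Thus $q$ point queries reveal at most $qt|\Gamma|$ pairs in the blocks, and (H) gives $q=\Omega(n)$. ∎

**Verification of Table 1.** On $\mathbb L_N$, each uncolored objective listed as rigid has value $\Theta(N)$, and each one listed as fluid has value $1$. Corollary 5.2 therefore applies. Three colored objectives remain.

- *Bipartite maximum* has a constant-factor algorithm with $o(n)$ strong queries (Anonymous, 2027, Corollary C.9). By Theorem 4.2, it is rigid.
- *$k$-supplier* has a standard 3-approximation with $O(kn)$ queries: choose $k$ clients by farthest-first traversal, and open the facility nearest to each. With a single client it is the nearest-neighbor problem, which needs $\Omega(n)$ strong queries (Anonymous, 2027, Corollary E.5). It is therefore anchored.
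- *Hausdorff distance* corresponds to the property that every red vertex has a blue neighbor and every blue vertex has a red neighbor. The template with $S=\Gamma$ and $m=0$ has an accepted Spider and a rejected Core, so the objective is fluid. ∎
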